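\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\U}{\mathfrak U_d}
\newcommand{\T}{\mathcal T}
\newcommand{\Hn}{\widehat H_n}
\newcommand{\HP}{\widehat H_n^{\Pi}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Projection estimation of hierarchical Archimedean copulas in growing dimension: a sharp recovery threshold and singular asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marconi (2026) estimates a hierarchical Archimedean copula by projecting transformed Kendall coefficients onto the ultrametric fan. For a fixed copula in fixed dimension $d$, the estimator refines the true hierarchy, and its limit law is the projection of a Gaussian vector onto a tangent fan. We let the copula and $d$ vary with the sample size $n$.

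We first prove a deterministic inequality. If the data are within $\varepsilon$ of an ultrametric in every coordinate, the least-squares fit errs by at most $83\varepsilon\sqrt{d/k}$ at any vertex with $k$ descendant leaves. Hence the estimator keeps a cluster of size $k$ and increment $\eta$ when $nk\eta^2\gg d\log d$. For the Clayton, Frank, Ali--Mikhail--Haq, Gumbel and Joe families this order is sharp, and the largest coordinate error tends to zero uniformly over the model, with heights in a compact set, if and only if $d\log d=o(n)$.

Throughout that range the rescaled estimator is an asymptotic nearest point to a Gaussian vector. It agrees with the Gaussian projection in root mean square at separated binary hierarchies, at exchangeable copulas, where we compute the limit in closed form, and at all hierarchies if $d^5\log d\log n=o(n)$. In fixed dimension we obtain the rate $\sqrt{(\log n)/n}$ in the original limit theorem.
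\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item A sharp entrywise stability bound for least-squares ultrametric fitting.
\item The projection estimator keeps a cluster above the threshold $nk\eta^2\asymp d\log d$ and can lose it below.
\item The tangent-fan approximation is made uniform and quantitative, with $d$ almost as large as $n$.
\item A large multifurcation is resolved, to first order, into a comb with explicit heights.
\end{itemize}

\section{Introduction}

A hierarchical Archimedean copula (HAC) describes the dependence of $d$ variables by a rooted tree with one parameter at each internal vertex \cite{McNeil}. There are fewer than $d$ parameters, which makes these models attractive when $d$ is large. The tree is rarely known, however, and inference about it is non-regular, because a vertex with three or more children is a limit of several binary trees. Okhrin and Ristig \cite{OR} penalize differences between adjacent parameters. Perreault, Tang, Pan and Reid \cite{PTPR} find the limit law of the constrained maximum likelihood estimator within a given overparametrized tree. Both work in fixed dimension.

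Our starting point is the paper of Marconi \cite{Marconi}. It identifies the homogeneous HACs of a given family with the fan $\U$ of ultrametric vectors, and estimates the true vector $H_0$ by the Euclidean projection $\HP$ onto $\U$ of a pairwise estimate $\Hn$. Its main result \cite[Theorem~7]{Marconi} has two parts. First, $\sqrt n(\HP-H_0)$ converges in law to the projection of a Gaussian vector onto the tangent fan at $H_0$, in line with the theory of Geyer \cite{Geyer}. Second, the fitted tree is asymptotically a binary refinement of the true one. Both $d$ and $H_0$ are fixed, and growing dimension is left open in \cite[Section~7]{Marconi}. The proof localizes the estimator through $\|\HP-H_0\|_2\le2\|\Hn-H_0\|_2$. This bounds a single coordinate only by $\OP(d/\sqrt n)$, so it protects an edge of constant length only when $n\gg d^2$.

The sensitivity of tree reconstruction to entrywise errors is measured in phylogenetics by Atteson's safety radius \cite{Atteson}. Gascuel and McKenzie \cite{GM} showed that the radius is $1/2$ for standard agglomerative methods, while for least-squares ultrametric fitting it tends to zero as the number of leaves grows. Cox, Sabol, Talbut and Yoshida \cite{CSTY} extend the value $1/2$ to tropical projections onto Bergman fans, and Gascuel and Steel \cite{GS} study independent Gaussian errors. The geometry of the least-squares problem is described by Fahey, Ho\c{s}ten, Krieger and Timpe \cite{FHKT}. What is needed here is a positive guarantee for least squares, together with a lower bound for the strongly dependent errors of a Kendall matrix.

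We prove both. Projection onto $\U$ amplifies entrywise errors by at most a constant times $\sqrt{d/k}$ at a cluster of size $k$, whatever the tree and its edge lengths (Theorem~\ref{thm:stab}). A cluster with increment $\eta$ is therefore retained when $nk\eta^2\gg d\log d$. If this holds for all clusters, the estimator coincides with a projection onto the tangent fan (Theorem~\ref{thm:rec}). In each of the five families of \cite{Marconi}, the estimator can lose a true cluster with probability tending to one once $nk\eta^2$ is a small multiple of $d\log d$ (Theorem~\ref{thm:sharp}).

We then extend the singular limit theorem to the range $d\log d=o(n)$, where the ambient dimension $\binom d2$ may far exceed $n$. The projection sees its argument only through tree-structured directions, and a Gaussian coupling is possible in all of these at once. For this step we adapt the martingale embedding method of Eldan, Mikulincer and Zhai \cite{EMZ}. Since the projection is discontinuous, the general statement is that the pair formed by the Gaussian vector and the estimator approaches the graph of the projection. We obtain a direct comparison with the Gaussian projection in the three cases listed in the abstract (Theorems~\ref{thm:clt} and~\ref{thm:comb}).

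Section~\ref{sec:geom} contains the deterministic results. Sections~\ref{sec:rec} and~\ref{sec:clt} treat recovery and limit laws under general assumptions on the pairwise estimate. Section~\ref{sec:kendall} checks these assumptions for Kendall's tau and proves the lower bound. Section~\ref{sec:disc} states what remains open, and the appendix constructs the coupling.

\section{Stability of projection onto the ultrametric fan}\label{sec:geom}

Let $d\ge3$ and $N=\binom d2$. Vectors in $\R^N$ are indexed by unordered pairs in $[d]$, and
\[
\U=\{H\in\R^N: H_{ij}\le H_{ik}\vee H_{jk}\text{ for all distinct }i,j,k\}.
\]
For a closed set $F$, we write $\Pi_F(y)$ for the set of points of $F$ nearest to $y$ in Euclidean norm, and $\pi_F(y)$ for a measurable selection.

We recall some facts from \cite[Section~2]{Marconi}. For $H\in\U$ and $t\in\R$, ``$i=j$ or $H_{ij}\le t$'' is an equivalence relation. Its classes of size at least two, for all $t$, are the \emph{clusters} of $H$, and they form the reduced hierarchy $\sigma(H)$. A cluster $A$ has height $h_A=\max_{i,j\in A}H_{ij}$. Its \emph{children} are its maximal proper subclusters and its remaining singletons. If $A\ne[d]$, its \emph{increment} $\eta_A>0$ is the height of its parent minus $h_A$. A proper subset $A$ with $|A|\ge2$ is a cluster exactly when every entry inside $A$ is smaller than every entry between $A$ and its complement. In that case $H_{ik}=H_{jk}$ for $i,j\in A$ and $k\notin A$. We denote by $A_{ij}$ the smallest cluster containing $i$ and $j$. We write $\sigma\preceq\gamma$ if every cluster of $\sigma$ is a cluster of $\gamma$, and $\mathcal B_d$ for the set of binary hierarchies.

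For a hierarchy $\gamma$, let $V_\gamma$ be the space of vectors whose $(i,j)$ entry depends only on the smallest cluster of $\gamma$ containing $i$ and $j$. Such a vector has heights and increments, the latter of either sign, and it is ultrametric if its increments are non-negative. The \emph{tangent fan} of \cite{Marconi} is
\[
\T_\sigma=\bigcup_{\gamma\succeq\sigma}\{u\in V_\gamma: \text{the increments of $u$ at clusters not in $\sigma$ are non-negative}\}.
\]
If $\sigma(H)\preceq\gamma$, then $H\in V_\gamma$, with increment $\eta_A$ at each cluster $A$ of $H$ and zero at the others.

For disjoint non-empty sets $B,B'$, let $\bar y(B,B')$ be the average of $y_{ij}$ over $B\times B'$. The first lemma is essentially contained in \cite{FHKT} and in the proof of \cite[Theorem~7]{Marconi}.

\begin{lemma}\label{lem:avg}
Let $G$ be a local minimizer of $\|y-\cdot\|_2$ on $\U$. If $B,B'$ are distinct children of a cluster of $G$ of height $h$, then $\bar y(B,B')=h$.
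\end{lemma}

\begin{proof}
Slightly lowering the entries on $B\times B'$ keeps $G$ in $\U$, so $\bar y(B,B')\ge h$. So does slightly raising the height of the cluster. Hence a positively weighted mean of the numbers $\bar y(B,B')$, over all pairs of children, is at most $h$.
\end{proof}

Our competitors to a least-squares fit are versions of the usual prune-and-regraft move on trees. We use the convention $G_{ii}=-\infty$.

\begin{lemma}\label{lem:graft}
Let $G\in\U$, $J\subset[d]$, $i\in[d]$ and $t\in\R$. Define $G'$ by
\[
G'_{jj'}=G_{jj'}\wedge t,\qquad G'_{jk}=G_{ik}\vee t,\qquad G'_{kl}=G_{kl}\qquad(j,j'\in J,\ k,l\notin J).
\]
Then $G'\in\U$. We say that $G'$ is obtained by \emph{grafting $J$ on $i$ at level $t$}.
\end{lemma}

\begin{proof}
Triples inside $J$ or outside $J$ cause no difficulty. For $j,j'\in J$ and $k\notin J$ we have $G'_{jk}=G'_{j'k}\ge t\ge G'_{jj'}$. For $j\in J$ and $k,l\notin J$ we have $G_{kl}\le G_{ik}\vee G_{il}\le G'_{jk}\vee G'_{jl}$ and $G'_{jk}\le G_{il}\vee G_{kl}\vee t=G'_{jl}\vee G_{kl}$.
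\end{proof}

\begin{theorem}\label{thm:stab}
Let $H\in\U$, $\|y-H\|_\infty\le\varepsilon$ and $G\in\Pi_{\U}(y)$. Then $G_{ij}\ge H_{ij}-\varepsilon$ for all $i\neq j$, and every cluster $A$ of $H$ satisfies
\[
\max_{i,j\in A}G_{ij}\le h_A+83\,\varepsilon\sqrt{d/|A|}.
\]
In particular $|G_{ij}-H_{ij}|\le83\,\varepsilon\sqrt{d/|A_{ij}|}$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon>0$. The entrywise maximum of $G$ and $H-\varepsilon\mathbf 1$ is ultrametric. As $y\ge H-\varepsilon\mathbf 1$, it is strictly closer to $y$ than $G$ unless it equals $G$. This proves the lower bound.

For the upper bound, put
\[
L=\max_i\sum_{k\ne i}|G_{ik}-y_{ik}|,\qquad\Lambda=4\varepsilon L+4d\varepsilon^2 .
\]
We bound the error at each cluster in terms of $\Lambda$, and then use these bounds to control $\Lambda$. Fix a cluster $A$ of $H$ and set
\[
t=h_A+\varepsilon,\qquad w_i=\sum_{k\notin A}(G_{ik}-y_{ik})^2,\qquad w_*=\min_{i\in A}w_i,\qquad Q=\sum_{\{i,j\}\subset A}(G_{ij}-t)_+^2 .
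\]
Let $i,j\in A$ and $k\notin A$. Then $|y_{ik}-y_{jk}|\le2\varepsilon$ and $y_{jk}\ge t-2\varepsilon$. If $G_{ik}\ge t$ or $y_{jk}\ge t$, then $|G_{ik}\vee t-y_{jk}|\le|G_{ik}-y_{jk}|$. Otherwise the left side is at most $2\varepsilon$. In both cases it is at most $|G_{ik}-y_{ik}|+2\varepsilon$, so
\begin{equation}\label{eq:out}
\sum_{k\notin A}(G_{ik}\vee t-y_{jk})^2\le w_i+\Lambda\qquad(i,j\in A).
\end{equation}
Inside $A$ we have $y_{jk}\le t$, and therefore
\begin{equation}\label{eq:in}
(x'-y_{jk})^2-(x-y_{jk})^2\ge(x'-t)^2-(x-t)^2\qquad(j,k\in A,\ t\le x\le x').
\end{equation}

First graft all of $A$, at level $t$, on a leaf $i\in A$ with $w_i=w_*$. By \eqref{eq:in}, the squared error inside $A$ falls by at least $Q$. By \eqref{eq:out} and the optimality of $G$,
\begin{equation}\label{eq:move1}
Q+\sum_{j\in A}(w_j-w_*)\le|A|\Lambda .
\end{equation}

Next let $T=\max_{i,j\in A}G_{ij}$ and suppose $T>t$. The relation $G_{jk}<T$ splits $A$ into at least two classes. Let $J$ be a smallest class and $I=A\setminus J$. Then $|I|\ge|A|/2$ and $G=T$ on $J\times I$. Graft $J$ at level $t$ on a leaf $i\in I$. The error inside $J$ does not increase. Using \eqref{eq:in} on $J\times I$ and \eqref{eq:out} on $J\times A^c$, optimality gives
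\[
0\le|J|\sum_{k\in I}\bigl\{(G_{ik}-t)_+^2-(T-t)^2\bigr\}+|J|\,(w_i+\Lambda-w_*).
\]
Divide by $|J|$, sum over $i\in I$ and apply \eqref{eq:move1}:
\[
|I|^2(T-t)^2\le2Q+\sum_{i\in A}(w_i-w_*)+|I|\Lambda\le(2|A|+|I|)\Lambda\le5|I|\Lambda .
\]
Thus, whether or not $T>t$,
\begin{equation}\label{eq:T}
T\le h_A+\varepsilon+\sqrt{10\Lambda/|A|}.
\end{equation}

By \eqref{eq:T} and the lower bound, $|G_{ik}-y_{ik}|\le2\varepsilon+\sqrt{10\Lambda/|A_{ik}|}$ for all $i\ne k$. For fixed $i$ the clusters $A_{ik}$ are nested, so the $r$-th smallest of the numbers $|A_{ik}|$, $k\ne i$, is at least $r+1$. Hence $\sum_{k\ne i}|A_{ik}|^{-1/2}\le2\sqrt d$ and $L\le2d\varepsilon+2\sqrt{10\Lambda d}$. Write $10\Lambda=x^2d\varepsilon^2$ with $x>0$. The definition of $\Lambda$ now gives $x^2\le120+80x$, so $x\le82$. Substituting in \eqref{eq:T} completes the proof.
\end{proof}

\begin{corollary}\label{cor:local}
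In the setting of Theorem~\ref{thm:stab}, every cluster $A\ne[d]$ of $H$ with $\eta_A>84\,\varepsilon\sqrt{d/|A|}$ is a cluster of $G$. If this inequality holds for all such $A$, then
\[
\Pi_{\U}(y)=H+\Pi_{\T_{\sigma(H)}}(y-H)\qquad\text{and}\qquad\|G-H\|_\infty\le\varepsilon .
\]
\end{corollary}

\begin{proof}
The entries of $G$ between $A$ and its complement are at least $h_A+\eta_A-\varepsilon$, which exceeds every entry inside $A$. This proves the first claim. If it applies to all clusters, then $G-H\in\T_{\sigma(H)}$.

The tangent fan is preserved when entries are clipped to $[-\varepsilon,\varepsilon]$. Hence every $u\in\Pi_{\T_{\sigma(H)}}(y-H)$ has $\|u\|_\infty\le\varepsilon$. Since all $\eta_A>2\varepsilon$, the increments of $H+u$ are non-negative, and $H+u\in\U$. The minimizers of each of the two problems are thus feasible for the other, so they coincide.
\end{proof}

\section{Statistical recovery in growing dimension}\label{sec:rec}

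Consider the Clayton, Frank, Ali--Mikhail--Haq, Gumbel or Joe family, with positive Kendall range $(0,\tau^\star)$, and let $q(h)=\tau^\star/(1+e^h)$. The map $C\mapsto(q^{-1}(\tau(C_{ij})))_{i<j}$ is a bijection from the $d$-variate HACs of that family onto $\U$. The cophenetic distance between two copulas is the Euclidean distance between their images \cite[Section~3]{Marconi}.

From now on the dimension $d$, the true vector $H_0\in\U$ and its hierarchy $\bar\sigma=\sigma(H_0)$ may all depend on $n$. Clusters and increments refer to $H_0$ unless stated otherwise. Given an estimate $\Hn\in\R^N$, put
\[
\HP=\pi_{\U}(\Hn),\qquad Y_n=\sqrt n(\Hn-H_0),\qquad U_n=\sqrt n(\HP-H_0).
\]
In the following assumptions the constants $b,\lambda>0$ do not depend on $n$.

\begin{quote}
\textbf{(L)} We have $\log d=o(n)$ and $Y_n=S_n+R_n$, where $S_n=n^{-1/2}\sum_{a=1}^n\xi_a$ for i.i.d.\ centered vectors $\xi_a$ with covariance $\Sigma_n$ and $\|\xi_a\|_\infty\le b$. There are events $\Omega_n$ with $\P(\Omega_n)\to1$ and $\E[\mathbf 1_{\Omega_n}\exp(\sqrt n|R_{n,ij}|/b)]\le2$ for all $i<j$.

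\textbf{(V1)} All eigenvalues of $\Sigma_n$ are at least $\lambda$.

\textbf{(V2)} If $B_1,B_2,B_3$ are disjoint non-empty unions of children of one cluster, then $\Var\{\bar\xi_1(B_1,B_2)-\bar\xi_1(B_1,B_3)\}\ge\lambda/d$.

\textbf{(G)} $\min_{A\ne[d]}\,n|A|\eta_A^2/(d\log d)\to\infty$, an empty minimum being infinite.
\end{quote}

The first three are verified for Kendall's tau in Section~\ref{sec:kendall}. Assumption (G) is automatic for a fixed copula. By Hoeffding's inequality, a union bound and Markov's inequality, (L) implies
\begin{equation}\label{eq:basic}
\begin{aligned}
\|R_n\|_\infty&=\OP(n^{-1/2}\log d),&\|R_n\|_2&=\OP(\sqrt{N/n}),\\
\|Y_n\|_\infty&=\OP(\sqrt{\log d}),&\|Y_n\|_2&=\OP(\sqrt N).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:rec}
Assume \textup{(L)}. Then
\[
\max_{i<j}\sqrt{|A_{ij}|}\,\bigl|(\HP-H_0)_{ij}\bigr|=\OP\bigl(\sqrt{d\log d/n}\bigr).
\]
If \textup{(G)} also holds, then with probability tending to one
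\begin{equation}\label{eq:identity}
\bar\sigma\preceq\sigma(\HP),\qquad U_n\in\Pi_{\T_{\bar\sigma}}(Y_n),\qquad\|U_n\|_\infty\le\|Y_n\|_\infty .
\end{equation}
In that case, if $\sqrt{(\log d)/n}=o(\varepsilon_n)$ and $\varepsilon_n\le\min_A\eta_A/2$, contracting the edges of $\sigma(\HP)$ with increment at most $\varepsilon_n$ returns $\bar\sigma$ with probability tending to one.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:stab} and Corollary~\ref{cor:local} with $\varepsilon=\|\Hn-H_0\|_\infty=\OP(\sqrt{(\log d)/n})$. On the event \eqref{eq:identity}, the increment of $\HP$ is within $2\varepsilon$ of $\eta_A$ at a true cluster $A$, and is at most $2\varepsilon$ at any other cluster. This gives the last claim.
\end{proof}

The exact-recovery dichotomy of \cite{Marconi} also persists.

\begin{theorem}\label{thm:dich}
Assume \textup{(L)}, \textup{(V2)}, \textup{(G)} and $d=o(n)$. Then
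\[
\P\{\sigma(\HP)=\bar\sigma\}-\mathbf 1\{\bar\sigma\in\mathcal B_d\}\to0 .
\]
Moreover, $\P\{\bar\sigma\preceq\sigma(\HP)\in\mathcal B_d\}\to1$ if $\Hn$ has a density or if the codimension $d-1-\dim V_{\bar\sigma}$ is bounded.
\end{theorem}

\begin{proof}
Take any sequence of triples as in (V2), and write $D(y)=\bar y(B_1,B_2)-\bar y(B_1,B_3)$. Then $D(H_0)=0$. The variance $v_n$ of $D(S_n)$ is at least $\lambda/d$, and its summands are bounded by $2b/\sqrt n=o(\sqrt{v_n})$. Also $D(R_n)=\OP(n^{-1/2})=\oP(\sqrt{v_n})$. Lindeberg's theorem gives $D(Y_n)/\sqrt{v_n}\Rightarrow\mathcal N(0,1)$. Hence $\P\{D(\Hn)=0\}\to0$, uniformly over triples.

If $\bar\sigma$ is binary, \eqref{eq:identity} gives exact recovery. If not, take three children of one cluster. By Lemma~\ref{lem:avg}, $\sigma(\HP)=\bar\sigma$ forces $D(\Hn)=0$ for this triple. This proves the first claim.

If $\sigma(\HP)$ is not binary, Lemma~\ref{lem:avg} gives $D(\Hn)=0$ for three children of one of its clusters. So $\Hn$ lies in a fixed finite union of hyperplanes, which is a null event when $\Hn$ has a density. If moreover $\bar\sigma\preceq\sigma(\HP)$, the three sets are unions of children of the smallest true cluster containing them. The codimension equals $\sum_A(m_A-2)$, where $m_A$ is the number of children of $A$. When it is bounded, so is the number of such triples, and a union bound applies.
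\end{proof}

\begin{remark}\label{rem:box}
A box constraint removes the factor $d/|A|$ from (G). Suppose only that $\sqrt{(\log d)/n}=o(\rho_n)$ and $\rho_n\le\min_A\eta_A/4$, and minimize $\|\Hn-G\|_2$ over $G\in\U$ subject to $\|\Hn-G\|_\infty\le\rho_n$. When $\|\Hn-H_0\|_\infty<\rho_n/2$, every feasible $G$ retains all true clusters. By the proof of Corollary~\ref{cor:local}, every point of $H_0+\Pi_{\T_{\bar\sigma}}(\Hn-H_0)$ is then ultrametric and satisfies the constraint strictly. Hence \eqref{eq:identity} holds for this modified estimator, and so do all the conclusions that we draw from (G).
\end{remark}

\section{Singular asymptotics in growing dimension}\label{sec:clt}

By \eqref{eq:basic}, the natural scale for $\|U_n\|_2$ is $\sqrt N$, so we measure errors in root mean square over pairs. The local parameter set is $\mathfrak W_n=\sqrt n(\U-H_0)$. Statements made with $\mathfrak W_n$ need no lower bound on the increments, and they cover sequences that approach a face of the fan.

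Define the seminorm
\[
\|y\|_*=\max_{\gamma,\gamma'\in\mathcal B_d}\ \sup\{\langle y,u\rangle: u\in V_\gamma+V_{\gamma'},\ \|u\|_2\le1\}\le\|y\|_2 .
\]
There are at most $(2d)^{2d}$ subspaces here, each of dimension at most $2d$. Taking $1/2$-nets of their spheres gives a set $\mathcal S$ of unit vectors with
\begin{equation}\label{eq:net}
\|y\|_*\le2\max_{u\in\mathcal S}|\langle y,u\rangle|,\qquad\log(2|\mathcal S|)\le Cd\log d .
\end{equation}
In particular, $\E\|\zeta\|_*^2\le Cd\log d$ for a standard Gaussian vector $\zeta$ in $\R^N$.

Let $F$ be $\mathfrak W_n$ or $\T_{\bar\sigma}$. Differences of points of $F$ lie in the subspaces above. Hence, for $u\in\Pi_F(y)$ and $u'\in\Pi_F(z)$,
\begin{equation}\label{eq:excess}
\|z-u\|_2^2-\|z-u'\|_2^2\le2\langle y-z,u-u'\rangle\le2\|y-z\|_*\|u-u'\|_2 .
\end{equation}
Also $\|u\|_2\le2\|y\|_2$, because $0\in F$.

\begin{theorem}\label{thm:clt}
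Assume \textup{(L)} and $d\log d=o(n)$, and put $\delta_n=(d\log d/n)^{1/8}$. Let $F_n=\mathfrak W_n$; under \textup{(G)} one may instead take $F_n=\T_{\bar\sigma}$. On an extension of the probability space there are vectors $Z_n\sim\mathcal N(0,\Sigma_n)$ with $\|Y_n-Z_n\|_*=\OP(\sqrt N\delta_n)$, for which the following hold.
\begin{enumerate}
\item[\textup{(i)}] $\|Z_n-U_n\|_2^2\le\dist(Z_n,F_n)^2+\OP(N\delta_n)$. Moreover, there are $z_n$ and $u_n\in\Pi_{F_n}(z_n)$ with
\[
N^{-1/2}\bigl(\|Z_n-z_n\|_2+\|U_n-u_n\|_2\bigr)=\OP(\delta_n^{1/3}).
\]
\item[\textup{(ii)}] Under \textup{(G)}, the rescaled cophenetic error satisfies $\|U_n\|_2=\|\pi_{\T_{\bar\sigma}}(Z_n)\|_2+\OP(\sqrt N\delta_n)$. If in addition $\bar\sigma$ is binary, then $N^{-1/2}\|U_n-\pi_{\T_{\bar\sigma}}(Z_n)\|_2=\OP(\delta_n)$.
\end{enumerate}
If \textup{(V1)} holds, there is a possibly different coupling for which
\begin{enumerate}
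\item[\textup{(iii)}] $\displaystyle N^{-1/2}\|U_n-\pi_{F_n}(Z_n)\|_2=\OP\Bigl(\sqrt{d^5\log d\,\log n/n}\Bigr)$.
\end{enumerate}
\end{theorem}

For a fixed copula, (iii) is the tangent-fan limit of \cite[Theorem~7]{Marconi} with the rate $\sqrt{(\log n)/n}$. The proof of (iii) uses the fact that a convex function rarely has two distant approximate subgradients at the same point. A related principle is used in optimal transport \cite{CDM}.

\begin{proof}
Apply Proposition~\ref{prop:coupling} of the appendix with $\beta=b\sqrt N$ and the set $\mathcal S$ of \eqref{eq:net}. Together with \eqref{eq:basic}, this gives the bound on $\|Y_n-Z_n\|_*$. We work on the event $U_n\in\Pi_{F_n}(Y_n)$, whose probability tends to one. Put $U_n'=\pi_{F_n}(Z_n)$. Both $U_n$ and $U_n'$ have norm $\OP(\sqrt N)$.

(i) The first claim is \eqref{eq:excess}. For the second, let $\alpha=\delta_n^{1/3}$, $z_n=(1-\alpha)Z_n+\alpha U_n$ and $u_n=\pi_{F_n}(z_n)$. Then $u_n$ minimizes $(1-\alpha)\|Z_n-u\|_2^2+\alpha\|U_n-u\|_2^2$ over $F_n$. Comparison with $u=U_n$ gives $\alpha\|U_n-u_n\|_2^2=\OP(N\delta_n)$. Also $\|z_n-Z_n\|_2=\OP(\alpha\sqrt N)$.

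(ii) For a closed cone $F$, convex or not, $\|\pi_F(y)\|_2=\sup\{\langle y,u\rangle:u\in F,\ \|u\|_2\le1\}$. For $F=\T_{\bar\sigma}$ this function is $1$-Lipschitz with respect to $\|\cdot\|_*$. If $\bar\sigma$ is binary, then $\T_{\bar\sigma}=V_{\bar\sigma}$, the projection is linear, and $\|\pi_{V_{\bar\sigma}}(Y_n-Z_n)\|_2\le\|Y_n-Z_n\|_*$.

(iii) Let $\kappa_n=N\sqrt{(\log n)/n}$. It suffices to show that $\|U_n-U'_n\|_2=\OP(\kappa_n\sqrt{Nd\log d})$. This is trivial if $\kappa_n>1$, so assume $\kappa_n\le1$. Then $N\le n$, and Lemma~\ref{lem:W2} gives a coupling with $\|Y_n-Z_n\|_2=\OP(\kappa_n)$. Fix $R\ge1$, put $s=R\kappa_n$, and define
\[
f(z)=\max_{u\in F_n}\bigl\{\langle z,u\rangle-\tfrac12\|u\|_2^2\bigr\},\qquad\Delta(z)=\E f(z+s\zeta)-f(z),
\]
with $\zeta$ standard Gaussian. The function $f$ is convex, so $\Delta\ge0$. The maximizers are the points of $\Pi_{F_n}(z)$, and they are subgradients of $f$ at $z$. Using $U_n$ and $U'_n$ as candidates and applying \eqref{eq:excess}, we get
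\[
f(Z_n+s\zeta)\ge f(Z_n)-\|Y_n-Z_n\|_2\|U_n-U'_n\|_2+s\max\{\langle\zeta,U_n\rangle,\langle\zeta,U'_n\rangle\}.
\]
The mean of the maximum over an independent $\zeta$ is $\|U_n-U'_n\|_2/\sqrt{2\pi}$. Therefore
\begin{equation}\label{eq:curv}
\|U_n-U'_n\|_2\le6\Delta(Z_n)/s\qquad\text{whenever }\|Y_n-Z_n\|_2\le s/5 .
\end{equation}
Let $Z^\circ\sim\mathcal N(0,\Sigma_n-\lambda I)$ be independent of $\zeta$, and put $Z^+=Z^\circ+\sqrt{\lambda+s^2}\,\zeta$. The subgradient inequality at $Z^+$ gives
\[
\E\Delta(Z_n)=\E\bigl\{f(Z^+)-f(Z^\circ+\sqrt\lambda\,\zeta)\bigr\}
\le\frac{s^2}{2\sqrt\lambda}\,\E|\langle\zeta,\pi_{F_n}(Z^+)\rangle|
\le\frac{s^2}{\sqrt\lambda}\,\E\bigl(\|\zeta\|_*\|Z^+\|_2\bigr).
\]
By Cauchy--Schwarz this is $O(s^2\sqrt{Nd\log d})$ for fixed $R$. The condition in \eqref{eq:curv} holds with probability arbitrarily close to one when $R$ and $n$ are large, so Markov's inequality finishes the proof.
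\end{proof}

We now turn to the most singular point of the model, $H_0=h\mathbf 1$, where $\T_{\bar\sigma}=\mathfrak W_n=\U$. Here the Gaussian projection can be computed as $d\to\infty$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
\chi(x)=x-\varphi(x)/\Phi(x).
\]
This is $x$ plus the mean of a standard normal variable conditioned to lie below $x$. Hence $\chi$ is an increasing bijection of $\R$, $\chi(x)<2x$, and $|\chi(x)|\le2|x|+1$.

\begin{lemma}\label{lem:comb}
Let $d\to\infty$, and let the empirical distribution of $a_1,\dots,a_d$ converge to $\mathcal N(0,1)$ weakly and in second moment. Put $y_{ij}=a_i+a_j$ and $u^*_{ij}=\chi(a_i\vee a_j)$. If $u\in\U$ and $\|y-u\|_2^2\le\dist(y,\U)^2+o(d^2)$, then $\|u-u^*\|_2=o(d)$.
\end{lemma}

\begin{proof}
Assume $a_1\le\dots\le a_d$. For $u\in\U$ and $t\in\R$, let $B$ range over the classes of $u$ at level $t$, and set
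\[
\Psi_t(u)=\sum_{i<j}(t-y_{ij})\mathbf 1\{u_{ij}\le t\}=\sum_B(|B|-1)\sum_{i\in B}(t/2-a_i).
\]
Integrating entry by entry, $\|y-u\|_2^2-\|y-u'\|_2^2=2\int\{\Psi_t(u')-\Psi_t(u)\}\,dt$. Let $B_+$ be the union of the classes whose inner sum is positive. Merging these classes, splitting the others into singletons, and replacing $B_+$ by an initial segment of the same size shows that
\[
\Psi_t(u)\le\max_{1\le k\le d}f_k,\qquad f_k=(k-1)\sum_{i\le k}(t/2-a_i).
\]
We have $f_k-f_{k-1}=(k-1)(t-h_k)$, where $h_k=a_k+(k-1)^{-1}\sum_{i<k}a_i$ is non-decreasing in $k$. So the comb $u^\circ_{ij}=h_{i\vee j}$ attains the bound for every $t$, and it is a nearest point to $y$. Passing to subsequences, we may assume that $\Psi_t(u^\circ)-\Psi_t(u)=o(d^2)$ for almost every $t$.

Fix such a $t$, and put $x=\chi^{-1}(t)$ and $c=x-t/2>0$. Define
\[
\mu(B)=\frac{|B|}d,\qquad\nu(B)=\frac1d\sum_{i\in B}(t/2-a_i),\qquad m(p)=\int_0^p\{t/2-\Phi^{-1}(r)\}\,dr .
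\]
Uniformly in $B$ we have $\nu(B)\le m(\mu(B))+o(1)$, with equality for initial segments. The derivative of $p\,m(p)$ is $p\{t-\chi(\Phi^{-1}(p))\}$. So this function has a unique maximum on $[0,1]$, at $p_t=\Phi(x)$, and the maximum is positive. If $B_1$ is the largest class in $B_+$, it follows that
\[
p_tm(p_t)-o(1)\le\mu(B_1)\nu(B_+)+\sum_{B\not\subset B_+}\mu(B)\nu(B).
\]
The last sum is non-positive, and $\mu(B_1)\nu(B_+)\le\mu(B_+)m(\mu(B_+))+o(1)$. Hence $\mu(B_+)$ and $\mu(B_1)$ tend to $p_t$, $\nu(B_+)$ tends to $m(p_t)$, and the last sum tends to zero. With $I=\{i:a_i\le x\}$ we obtain
\[
\frac1d\sum_{i\in B_+\triangle I}|a_i-x|=\nu(I)-\nu(B_+)+c\{\mu(I)-\mu(B_+)\}\to0 .
\]
This has two consequences. First, $\mu(B_+\triangle I)\to0$. Second,
\[
\sum_{B\not\subset B_+}\mu(B)\nu(B)\le-c\sum_{B\not\subset B_+}\mu(B)^2+o(1),
\]
so the classes outside $B_+$ contain $o(d^2)$ pairs. Thus, up to $o(d^2)$ pairs, $u_{ij}\le t$ exactly when $i,j\in I$, that is, when $u^*_{ij}\le t$.

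This holds for a dense set of $t$, so $u-u^*\to0$ in measure under the uniform distribution on pairs. Since $u^*\in\U$, the hypothesis gives
\[
\|u-u^*\|_2^2\le2\langle y-u^*,u-u^*\rangle+o(d^2).
\]
In particular $\|u-u^*\|_2=O(d)$. The squared entries of $y-u^*$ are uniformly integrable, so the inner product is $o(d^2)$.
\end{proof}

\begin{theorem}\label{thm:comb}
Assume \textup{(L)}, $H_0=h\mathbf 1$, $d\to\infty$ and $d\log d=o(n)$. Suppose that $\Sigma_n$ is the covariance of
\begin{equation}\label{eq:star}
Z_{n,ij}=s_0\zeta_0+s_1(\zeta_i+\zeta_j)+s_2\zeta_{ij},
\end{equation}
where the $\zeta$'s are independent standard normal variables and $s_0,s_2\ge0$, $s_1>0$ are constants. Then there is a coupling for which
\[
\frac1N\sum_{i<j}\bigl\{U_{n,ij}-s_0\zeta_0-s_1\chi(\zeta_i\vee\zeta_j)\bigr\}^2\to0\quad\text{in probability}.
\]
The same holds with $\pi_{\U}(Z_n)$ in place of $U_n$, so $N^{-1/2}\|U_n-\pi_{\U}(Z_n)\|_2\to0$ in probability.
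\end{theorem}

\begin{proof}
Use the first coupling of Theorem~\ref{thm:clt}, with $Z_n$ realized as in \eqref{eq:star}, and let $y_{ij}=\zeta_i+\zeta_j$. Projection onto $\U$ commutes with positive scaling and with adding multiples of $\mathbf 1$. So $u=(U_n-s_0\zeta_0\mathbf 1)/s_1$ is a nearest point to $y+e$, where
\[
s_1\|e\|_*\le\|Y_n-Z_n\|_*+s_2\|(\zeta_{ij})\|_*=\oP(d).
\]
By \eqref{eq:excess}, $\|y-u\|_2^2\le\dist(y,\U)^2+\oP(d^2)$. Apply Lemma~\ref{lem:comb} along almost surely convergent subsequences. The argument for $\pi_{\U}(Z_n)$ is the same.
\end{proof}

To first order, then, the estimator resolves a large exchangeable group into a comb, attaching the leaves in the order of their row effects $\zeta_i$.

\section{Verification and sharpness for the empirical Kendall matrix}\label{sec:kendall}

Fix one of the five families, with generators $\psi_\theta$, and fix $M\ge1$. Assume $\|H_0\|_\infty\le M$ and $\log d=o(n)$. Constants in this section depend only on the family and on $M$. We observe $n$ independent copies of a vector $X$ with continuous margins and the copula given by $H_0$. Since only ranks are used, we may take the margins to be uniform. As in \cite{Marconi}, $\widehat H_{n,ij}=q^{-1}(\widehat\tau_{ij})$ when all empirical Kendall coefficients lie in $(0,\tau^\star)$, and $\Hn$ is arbitrary otherwise.

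We use the frailty representation of \cite{McNeil}; see also \cite[Section~6]{Marconi}. Each cluster $A$, with parameter $\theta_A$, carries a positive random variable $V_A$ with Laplace transform $\psi_{\theta_A}$. Given the collection $\mathcal V$ of all frailties, the coordinates of $X$ are independent, and
\[
\P(X_i\le u\mid\mathcal V)=\exp\{-V_A\psi_{\theta_A}^{-1}(u)\},\qquad A\text{ the parent of }i.
\]
Given only the root frailty, the subtrees below the root are independent, and every $X_i$ has this same distribution function with $A=[d]$.

The parameters range over a compact set, on which $\psi_\theta$ depends continuously on $\theta$. This has two consequences.
\begin{quote}
\textbf{(F)} The laws of the frailties are tight in $(0,\infty)$. If the parent frailty of $i$ lies in $[1/R,R]$, then given $\mathcal V$ the variable $X_i$ falls in any subinterval of $[0,1]$ of length $l$ with probability at least $c(R,l)>0$.
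\end{quote}
Let $C_h$ be the bivariate copula of height $h$, and put
\[
g_h(u,v)=\frac2{q'(h)}\bigl\{4C_h(u,v)-2u-2v+1-q(h)\bigr\}.
\]
For $|h|\le M$ these functions are uniformly bounded and uniformly Lipschitz.

\begin{lemma}\label{lem:var}
There is $\lambda>0$ with the following property. Let $|h|\le M$, let $\mu$ be a $\mathcal V$-measurable probability measure whose expectation is the uniform law on $[0,1]$, and put $\tilde g(u)=\int g_h(u,v)\,\mu(dv)$. Then $\E\Var\{\tilde g(X_i)\mid\mathcal V\}\ge\lambda$ for every $i$.
\end{lemma}

\begin{proof}
We have
\[
\tilde g(\tfrac12)-\frac{\tilde g(0)+\tilde g(1)}2=\frac{8D}{q'(h)},\qquad D=\int\bigl\{C_h(\tfrac12,v)-\tfrac v2\bigr\}\,\mu(dv).
\]
For $0<v<1$ the integrand is the covariance of two strictly decreasing functions of a non-constant frailty, so it is positive. Hence $0\le D\le1$, and $\E D\ge2c_1>0$ by compactness. Thus $\P(D\ge c_1)\ge c_1$. Choose $R$ so that the parent frailty of $i$ leaves $[1/R,R]$ with probability at most $c_1/2$. When $D\ge c_1$, the Lipschitz bound yields two intervals of fixed length on which the values of $\tilde g$ differ by a fixed positive amount. By (F), the conditional variance is bounded below on an event of probability at least $c_1/2$.
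\end{proof}

\begin{proposition}\label{prop:kendall}
The Kendall estimate satisfies \textup{(L)}, \textup{(V1)} and \textup{(V2)}, with $\xi_{ij}=g_{H_{0,ij}}(X_i,X_j)$. If $H_0=h\mathbf 1$ with $h$ fixed, then $\Sigma_n$ has the form \eqref{eq:star}. All of this remains true if independent uniform variables on $[-1/n,1/n]$ are added to the entries of $\Hn$, in which case $\Hn$ has a density.
\end{proposition}

\begin{proof}
The Hoeffding decomposition reads
\[
\widehat\tau_{ij}-\tau_{ij}=q'(H_{0,ij})\,n^{-1/2}S_{n,ij}+W_{ij},
\]
where $W_{ij}$ is a degenerate $U$-statistic of order two with a bounded kernel. For $x>0$ we have $\P(\sqrt n|\widehat\tau_{ij}-\tau_{ij}|>x)\le2e^{-cx^2}$ by \cite{Hoeffding}, and $\P(n|W_{ij}|>x)\le Ce^{-cx}$ by \cite[Proposition~2.3]{AG}. Let $\Omega_n$ be the event that all $\widehat\tau_{ij}$ lie in $q([-M-1,M+1])$. Then $\P(\Omega_n^c)\le d^2e^{-cn}\to0$. On $\Omega_n$, Taylor's formula gives
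\[
\sqrt n|R_{n,ij}|\le Cn|W_{ij}|+Cn(\widehat\tau_{ij}-\tau_{ij})^2+1,
\]
where the last term covers the optional perturbation. This proves (L).

For the variance bounds we use the Hoeffding decomposition in the coordinates of $X$, conditionally on $\mathcal V$. Its components are orthogonal.

In (V2), the first-order component at a leaf $i\in B_3$ is $-|B_3|^{-1}$ times the conditionally centered version of $\tilde g(X_i)$. Here $h$ is the height of the cluster and $\mu$ is the average of the conditional laws of $X_j$, $j\in B_1$. By Lemma~\ref{lem:var}, these components contribute at least $\lambda/|B_3|\ge\lambda/d$.

For (V1), the component of $\langle x,\xi\rangle$ indexed by $\{i,j\}$ is $x_{ij}$ times the second-order component of $\xi_{ij}$. Let $X'$ be a conditionally independent copy of $X$. That second-order component has second moment
\[
\tfrac14\E\{g_h(X_i,X_j)-g_h(X_i',X_j)-g_h(X_i,X_j')+g_h(X_i',X_j')\}^2,\qquad h=H_{0,ij}.
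\]
The double difference is $\pm8/q'(h)$ times the $C_h$-mass of the rectangle with these four corners. By (F), the rectangle contains $[\frac13,\frac23]^2$ with probability bounded below, and the mass of that square is bounded below. This proves (V1), after decreasing $\lambda$.

If $H_0=h\mathbf 1$, the decomposition writes $\xi_{ij}$ as a sum of uncorrelated terms indexed by $\emptyset$, $\{i\}$, $\{j\}$ and $\{i,j\}$, whose variances do not depend on $d$. This is \eqref{eq:star}, and $s_1^2\ge\lambda$ by Lemma~\ref{lem:var}.
\end{proof}

Theorems~\ref{thm:rec}--\ref{thm:comb} therefore apply to the estimator of \cite{Marconi}. The sequence $H_0$ is arbitrary, so the bounds in Theorem~\ref{thm:rec} and Theorem~\ref{thm:clt} that do not need (G) are uniform over $\|H_0\|_\infty\le M$.

We now show that the order in (G) cannot be improved. Some leaf has a row effect of order $\sqrt{(\log d)/n}$. Fitting that effect reduces the squared error by about $d\log d/n$, whereas removing the leaf from its cluster costs about $k\eta^2$.

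\begin{theorem}\label{thm:sharp}
There is $c>0$, depending only on the family, with the following property. Let $d\to\infty$, $\log d=o(n)$, $2\le k\le cd$ and $0<\eta\le1$. Let $H_0$ equal $-\eta$ inside each of $\lfloor d/k\rfloor$ disjoint sets of size $k$, and $0$ elsewhere. If
\[
nk\eta^2\le c\,d\log d,
\]
then $\P\{\bar\sigma\preceq\sigma(\HP)\}\to0$. In particular, no rule that contracts edges of $\sigma(\HP)$ recovers $\bar\sigma$.
\end{theorem}

\begin{proof}
Take $M=1$ and $c\le1/4$. Write $Y=Y_n$, $U=U_n$, $y=\sqrt n\Hn$ and $G=\sqrt n\HP\in\Pi_{\U}(y)$. For $x\in\R^N$ let $x_j=(x_{jr})_{r\ne j}$ be its $j$-th row.

\emph{Step 1: a necessary condition for keeping a cluster.} Fix a leaf $j$ and $t\ge0$. Since $\sum_l\|U_l\|_2^2\le8\|Y\|_2^2$, there is $l\ne j$ with
\[
\|U_l\|_2\le\omega:=\{8\|Y\|_2^2/(d-1)\}^{1/2}=\OP(\sqrt d).
\]
Graft $\{j\}$ on $l$ at level $t$. Only row $j$ changes. Because $H_0\le0\le t$, we have $0\le G_{lr}\vee t-t\le|U_{lr}|$ for $r\ne l$, and the new $(j,l)$ entry is $t$. Optimality gives
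\[
\|G_j-y_j\|_2\le\omega+\|y_j-t\mathbf 1\|_2\le\omega+\|Y_j-t\mathbf 1\|_2+\eta\sqrt{nk}.
\]
Suppose that $i,j$ lie in a true cluster $A$ of size $k$ which is also a cluster of $G$. For $r\notin A$ we have $G_{ir}=G_{jr}$, $y_{ir}=Y_{ir}$ and $y_{jr}=Y_{jr}$, so
\[
t=(t-Y_{ir})+(y_{ir}-G_{ir})+(G_{jr}-y_{jr})+Y_{jr}.
\]
Apply the row bound to $i$ at level $t$ and to $j$ at level $0$. For every $t\ge0$ we get
\begin{equation}\label{eq:nec}
t\sqrt{d-k}\le2\|Y_i-t\mathbf 1\|_2+2\|Y_j\|_2+2\eta\sqrt{nk}+2\omega .
\end{equation}

\emph{Step 2: choice of $i$ and $j$.} Let $D$ be the union of $\lfloor2cd/k\rfloor$ of the clusters of size $k$, so that $cd\le|D|\le2cd$. Let $\mu_a$ be the common conditional law of the coordinates $X_{a1},\dots,X_{ad}$ of the $a$-th observation given its root frailty. For $i\in D$ define the row effect
\[
e_i=n^{-1/2}\sum_{a=1}^n\int g_0(X_{ai},v)\,\mu_a(dv).
\]
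Given all frailties, the $e_i$ are independent, and within a cluster $A$ they have a common mean $m_A$ and variance $v_A$. By Lemma~\ref{lem:var}, $v_A$ is an average of $n$ bounded i.i.d.\ variables with mean at least $\lambda$. Also $\E m_A^2\le\E e_i^2\le b^2$ for $i\in A$.

Mark one leaf $j_A$ in each cluster $A\subset D$. Call $A$ \emph{good} if $v_A\ge\lambda/2$ and $|m_A|,|e_{j_A}|\le(\log d)^{1/4}$. Each cluster is good with the same probability $1-o(1)$. By Markov's inequality, with probability tending to one at least half of them are good, and these contain at least $cd/4$ unmarked leaves.

We use Kolmogorov's lower exponential bound \cite[Lemma~8.1]{LT}. There are absolute constants $x_0,\epsilon_0>0$ such that a sum of independent centered variables bounded by $\beta$, with total variance $v$, exceeds $x\sqrt v$ with probability at least $e^{-x^2}$ whenever $x_0\le x\le\epsilon_0\sqrt v/\beta$. Condition on the frailties and the marked leaves, and take $\beta=2b/\sqrt n$ and $x^2=\frac12\log d$. This choice is admissible for large $n$ because $\log d=o(n)$. Each unmarked leaf $i$ of a good cluster $A$ then satisfies $e_i-m_A\ge\frac12\sqrt{\lambda\log d}$ with probability at least $d^{-1/2}$, independently of the others. Hence, with probability tending to one, some cluster in $D$ contains leaves $i,j$ with
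\begin{equation}\label{eq:pair}
e_i\ge\tfrac13\sqrt{\lambda\log d},\qquad|e_j|\le(\log d)^{1/4}.
\end{equation}
Take the first such pair. It is measurable with respect to the $\sigma$-field $\mathcal G$ generated by the root frailties and the observed coordinates in $D$.

\emph{Step 3: the rows of $i$ and $j$.} Given $\mathcal G$, for each $r\notin D$ the variables $S_{n,ir}-e_i$ and $S_{n,jr}-e_j$ are centered with variance at most $b^2$. Their squares therefore sum to $\OP(d)$. By Hoeffding's inequality and \eqref{eq:basic}, with probability tending to one all entries of $Y$ and all row effects are at most $4b\sqrt{\log d}$ in absolute value. We use this for the at most $2cd$ indices $r\in D$. Since $\|R_n\|_\infty=\oP(\sqrt{\log d})$ and $|e_j|\le(\log d)^{1/4}$, we conclude that
\[
\|Y_i-e_i\mathbf 1\|_2\vee\|Y_j\|_2\le\{12b\sqrt c+\oP(1)\}\sqrt{d\log d}.
\]
If $\bar\sigma\preceq\sigma(\HP)$, then \eqref{eq:nec} with $t=e_i$ and \eqref{eq:pair} give
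\[
\tfrac14\sqrt\lambda\le(48b+2)\sqrt c+\oP(1).
\]
For small enough $c$, the probability of this tends to zero.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $d\to\infty$ and $\log d=o(n)$. Then $\|\HP-H_0\|_\infty\to0$ in probability, uniformly over $\|H_0\|_\infty\le M$, if and only if $d\log d=o(n)$. In that range the worst-case error has exact order $\sqrt{d\log d/n}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:rec} gives the upper bound. For the lower bound, apply Theorem~\ref{thm:sharp} with $k=2$ and $\eta^2=\min\{1,c\,d\log d/(2n)\}$. Put $\varepsilon=\|\Hn-H_0\|_\infty=\oP(\eta)$. If a true cluster is not a cluster of $\HP$, some fitted entry inside it is at least as large as some fitted entry leaving it. The latter is at least $-\varepsilon$ by Theorem~\ref{thm:stab}. Hence $\|\HP-H_0\|_\infty\ge\eta-\varepsilon$ with probability tending to one.
\end{proof}

The same argument with general $k$ and $\eta^2=c\,d\log d/(nk)\le1$ shows that the factor $\sqrt{d/|A|}$ in Theorem~\ref{thm:stab} is optimal up to a constant.

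\section{Discussion}\label{sec:disc}

The behaviour of the projection estimator in high dimension is driven by the row effects of the Kendall matrix. The sampling error attached to one variable is shared by all $d-1$ coefficients that involve it, and least squares rearranges the tree to fit it. In an exchangeable model this produces the comb of Theorem~\ref{thm:comb}. At a small true cluster it competes with the signal and produces the threshold $nk\eta^2\asymp d\log d$. The threshold belongs to the estimator and is not an information bound. Single linkage tolerates entrywise errors of the order of the increments \cite{GM,CSTY}, and Remark~\ref{rem:box} obtains the same tolerance while keeping the tangent-fan representation.

The results have three limitations. First, Assumption (L) asks for bounded influence functions, which is more than the bare central limit theorem assumed in \cite{Marconi}. It does cover Kendall's tau, the case verified there.

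Second, for a general hierarchy with $d$ between roughly $n^{1/5}$ and $n/\log n$, we prove convergence to the graph of the projection and, under (G), approximate the law of the cophenetic error. We do not prove that $U_n$ is close to $\pi_{\T_{\bar\sigma}}(Z_n)$ itself. That would follow if distant near-minimizers of the Gaussian problem could be excluded, as Lemma~\ref{lem:comb} does in the exchangeable case.

Third, when the codimension is unbounded, we prove that the fitted tree is completely binary only after ties are broken as in Proposition~\ref{prop:kendall}. The exact-recovery dichotomy needs no such perturbation.

\appendix
\section{Gaussian couplings}

In this appendix $\xi_1,\dots,\xi_n$ are i.i.d.\ centered vectors with covariance $\Sigma$ and $\|\xi_a\|_2\le\beta$. We write $S_n=n^{-1/2}\sum_a\xi_a$, and $C$ denotes absolute constants. The first lemma is \cite[Theorem~1]{EMZ} with $\log n$ replaced by $\log(en/p)$. The proof is theirs, with an elementary embedding and an earlier truncation time.

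\begin{lemma}\label{lem:W2}
If the $\xi_a$ take values in a space of dimension at most $p\le n$, there is a coupling with $Z\sim\mathcal N(0,\Sigma)$ such that $\E\|S_n-Z\|_2^2\le C\beta^2(p/n)\log(en/p)$.
\end{lemma}

\begin{proof}
Approximating $\xi_1$ by conditional expectations, we may assume that it has finite support. The centered laws on a finite set form a polytope whose vertices have affinely independent supports. So the law of $\xi_1$ is a mixture of centered laws on the vertex sets of simplices.

Draw such a simplex at time $0$. Starting from the origin, run a Brownian motion in the affine hull of the current face until it hits a smaller face, and continue until it reaches a vertex, at time $\vartheta$. This gives a martingale $M_t=\int_0^t\Gamma_s\,dB_s$ with $M_\vartheta\sim\xi_1$. Each $\Gamma_s$ is an orthogonal projection, non-zero exactly when $s<\vartheta$. Hence
\[
\E\{(\vartheta-t)_+\mid\mathcal F_t\}\le\E(\|M_\vartheta-M_t\|_2^2\mid\mathcal F_t)\le\beta^2\mathbf 1\{\vartheta>t\}.
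\]
For $T=2\beta^2r$ with $r$ a positive integer, iterating Markov's inequality gives $\P(\vartheta>T)\le2^{-r}$. With $A_t=\E\Gamma_t$, it follows that $\int_T^\infty\tr A_t\,dt=\E\|M_\vartheta-M_T\|_2^2\le\beta^22^{-r}$.

Take $n$ independent copies and let $\bar\Gamma_t$ be the average of their projections. Their normalized sum can be written as $\int\bar\Gamma_t^{1/2}d\tilde B_t$ for a Brownian motion $\tilde B$. Let $Z$ be $\int_0^TA_t^{1/2}d\tilde B_t$ plus an independent centered Gaussian vector with covariance $\int_T^\infty A_t\,dt$. For positive semidefinite matrices with $\ker A\subset\ker B$, it is shown in \cite{EMZ} that $\|B^{1/2}-A^{1/2}\|_F^2\le\tr\{(B-A)^2A^\dagger\}$. Since $\Gamma_t^2=\Gamma_t$, this gives $\E\|\bar\Gamma_t^{1/2}-A_t^{1/2}\|_F^2\le p/n$. By It\^o's isometry,
\[
(\E\|S_n-Z\|_2^2)^{1/2}\le\sqrt{Tp/n}+2\beta\,2^{-r/2}.
\]
Take $r=\lceil\log_2(2n/p)\rceil$.
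\end{proof}

\begin{proposition}\label{prop:coupling}
Let $\mathcal S$ be a finite set of unit vectors, and let $\ell\le n$ be an integer with $\log(2|\mathcal S|)\le\ell$. In any dimension there is a coupling with $Z\sim\mathcal N(0,\Sigma)$ such that
\[
\E\max_{u\in\mathcal S}|\langle S_n-Z,u\rangle|\le C\beta(\ell/n)^{1/8}.
\]
\end{proposition}

\begin{proof}
Let $p=\lceil\sqrt{\ell n}\rceil$. Let $P$ be the projection onto the $p$ leading eigenvectors of $\Sigma$, or the identity if the dimension is smaller, and let $Q=I-P$. Lemma~\ref{lem:W2} couples $PS_n$ with $PZ$ so that $\E\|P(S_n-Z)\|_2\le C\beta(p/n)^{1/4}$. Complete $Z$ with an independent $QZ$. As $\|Q\Sigma Q\|_{\rm op}\le\beta^2/p$, we have $\E\max_u|\langle QZ,u\rangle|\le\beta\sqrt{2\ell/p}$.

By symmetrization, $\E\max_u|\langle QS_n,u\rangle|\le2\E\max_u|\langle W,u\rangle|$, where $W=n^{-1/2}\sum_a\epsilon_aQ\xi_a$ with independent random signs $\epsilon_a$. Given the $\xi_a$, the covariance of $W$ is $K=n^{-1}\sum_aQ\xi_a\xi_a^{\mathsf T}Q$, and
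\[
\E\|K\|_F^2\le\|Q\Sigma Q\|_F^2+\beta^4/n\le2\beta^4/p .
\]
Split $W$ into its component along the $\ell$ leading eigenvectors of $K$ and the remainder. The first part has conditional mean squared norm at most $\sqrt\ell\,\|K\|_F$. In any unit direction, the second part is a Rademacher sum with variance at most $\|K\|_F/\sqrt\ell$. The sub-Gaussian maximal inequality therefore gives
\[
\E\max_u|\langle W,u\rangle|\le C\ell^{1/4}\,\E\|K\|_F^{1/2}\le C\beta(\ell/p)^{1/4}.
\]
Each of the three contributions is at most $C\beta(\ell/n)^{1/8}$.
\end{proof}

\end{document}
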